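# Optimal structure learning of ±J spin glasses: a jump at the spin glass transition on random regular graphs

Claude

*Autonomous unpublished manuscript*

**One Sentence Summary:** On large random regular graphs, the number of samples needed to recover the graph of a ±J spin glass jumps at the spin glass transition to the order of the worst case.

**Abstract.** Experiments by Lokhov, Vuffray, Misra and Chertkov on 16 spins suggest that spin glasses are easier to learn than ferromagnets. We study zero-field spin glasses with independent symmetric couplings $\pm\beta$ on the two topologies of those experiments. With $\beta$ and the degree $d\ge3$ fixed and the number of spins $N$ tending to infinity, we determine the optimal number of samples for exact graph recovery up to absolute constant factors. On random $d$-regular graphs it is of order $\ln N/\tanh^2\beta$ when $(d-1)\tanh^2\beta<1$, and of order $e^{4\beta(d-1)}\ln N/\tanh^2\beta$ when $(d-1)\tanh^2\beta>1$. The coefficient of $\ln N$ is discontinuous at the transition for every $d\ge3$, by a factor of order $e^{4\sqrt d}$. On the square lattice the second formula holds at every temperature. That formula is also the worst case over all $d$-regular models with couplings $\pm\beta$. Wherever it applies, no estimator gains more than a constant factor from random frustration.

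## Introduction

A zero-field Ising model on a graph $G=(V,E)$ with $N$ vertices is the measure

$$P_J(\sigma)=\frac1Z\exp\Big(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{\pm1\}^V .$$

In the inverse Ising problem one has to recover $G$ from independent samples $\sigma^{(1)},\dots,\sigma^{(M)}$. For degree $d$ and coupling strength $\beta$, efficient algorithms succeed with a number of samples that is logarithmic in $N$ and exponential in $\gamma=\beta d$ [1–3].

Lokhov et al. [1] measured this exponential growth for ferromagnets and spin glasses, on the periodic square lattice and on random regular graphs. They found the lattice ferromagnet harder to learn than the spin glasses, although it is easier to sample. Their explanation is that a ferromagnet rarely leaves its two ground states, whereas the many ground states of a frustrated system already carry information about the graph. This suggests that a much better exponent could be achievable for typical spin glasses.

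Existing theory does not settle the question. The exponential lower bounds of [4–6] use ferromagnets on cliques or on other graphs with many short paths. For sparse random graphs there are counting bounds, which do not grow with $\beta$ [7]. The results of [8] concern particular algorithms, and the instance-dependent bounds of [9] concern systems of fixed size. In the other direction, random signs are known to help greatly in the dense Sherrington–Kirkpatrick model [10, 11]. We know of no earlier lower bound, exponential in $\gamma$ and valid for all estimators, for a typical sparse spin glass.

We prove such a bound on both topologies, together with matching upper bounds. On random regular graphs it takes effect exactly at the spin glass transition. Beyond the transition, a typical spin glass contains many rare regions that are as strongly ordered as a ferromagnet, and edges in these regions can be exchanged with almost no effect on the data.

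## Results

### Ensembles and the optimal number of samples

Let $J_{ij}=\beta s_{ij}$ on the edges of $G$, with independent uniform signs $s_{ij}$. We consider two ensembles:

- **Random regular:** $G$ is a uniformly random simple $d$-regular graph, with $d\geq3$ and $dN$ even.
- **Lattice:** $G$ is the $L\times L$ periodic square lattice with uniformly random vertex labels, so that $N=L^2$ and $d=4$.

The benchmarks of [1] also contain one or two weak bonds, which we omit.

An estimator may know $\beta$ and the ensemble, and may use unlimited computation. Let $M^*$ be the least $M$ for which some estimator returns $G$ with probability at least $0.95$, over the model and the samples. Put

$$\theta=\tanh\beta,\qquad M_-=\liminf_{N\to\infty}\frac{M^*}{\ln N},\qquad M_+=\limsup_{N\to\infty}\frac{M^*}{\ln N}.$$

Throughout, $d$ and $\beta>0$ are fixed, and "with high probability" refers to $N\to\infty$.

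### Random regular graphs

The spin glass transition point $\beta_c$ is given by $(d-1)\tanh^2\beta_c=1$ [12].

**Theorem 1.** *Consider the random regular ensemble.*

*(a) If $\beta<\beta_c$, then*
$$\frac{3}{4\theta^2}\le M_-\le M_+\le\frac{94}{\theta^2}.$$

*(b) If $\beta>\beta_c$, then*
$$\frac{(1+\theta)^2}{23}\,\frac{e^{4\beta(d-1)}}{\theta^2}\le M_-\le M_+\le1600\,\frac{e^{4\beta(d-1)}}{\theta^2}.$$
*When $M/\ln N$ is at most the left-hand side, the success probability of every estimator tends to zero.*

These constants give a discontinuity for every degree. At $\beta_c$, the quantity $(1+\theta)^2e^{4\beta(d-1)}/23$ exceeds $146$ for $d=3$, where $e^{\beta_c}=1+\sqrt2$. It exceeds $110$ for $d\ge4$, because $\beta_c(d-1)>\sqrt{d-1}$. Both numbers are larger than $94$. Since $4\beta_c(d-1)=4\sqrt d+O(1)$, the jump is by a factor of order $e^{4\sqrt d}$.

### Square lattice

**Theorem 2.** *There is an absolute constant $c>0$ such that, for the lattice ensemble and every $\beta>0$,*
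$$c\,\frac{e^{12\beta}}{\theta^2}\le M_-\le M_+\le1600\,\frac{e^{12\beta}}{\theta^2}.$$

### Comparison with the worst case

The upper bounds in Theorems 1(b) and 2 do not use the randomness of the model.

**Proposition 3.** *Suppose that $3\le d\le16$ or that $\beta\ge\beta_c$. There is an estimator that uses $\lceil1600\,\theta^{-2}e^{4\beta(d-1)}\ln N\rceil$ samples and recovers the graph with high probability, uniformly over all zero-field $d$-regular models with couplings $\pm\beta$.*

Under the hypotheses of Theorem 1(b) or Theorem 2, the random spin glass is therefore as hard to learn as this entire class, ferromagnets included, up to an absolute constant. In the notation $M^*\propto e^{c\gamma}$ of [1], its exponent is $4(1-1/d)$.

### Ferromagnetic regions inside a spin glass

Let $\mathbb T_r$ be the ball of radius $r$ around the root $o$ of the $d$-regular tree. A *chart* consists of:

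- a map $f:\mathbb T_r\to V$ that sends the neighbours of each non-leaf vertex $a$ bijectively onto the neighbours of $f(a)$;
- signs $\tau_a$ with $\tau_a\tau_b=s_{f(a)f(b)}$ on every edge $ab$ of $\mathbb T_r$.

In the variables $X_a=\tau_a\sigma_{f(a)}$, all bonds of a chart are ferromagnetic.

Put $\phi(x)=\operatorname{artanh}(\theta\tanh x)$. If $\beta>\beta_c$, then $(d-1)\theta>1$, and the equation $h=(d-1)\phi(h)$ has a unique positive solution $h_*$. The plus state of the ferromagnet on the infinite tree has the following marginal on $\mathbb T_r$:

$$\mu_r^+(x)\propto\exp\Big(\beta\sum_{ab}x_ax_b+h_*\sum_{a\text{ leaf}}x_a\Big).$$

**Theorem 4.** *Fix $\beta>\beta_c$, $r\ge2$ and $\varepsilon>0$. In the random regular ensemble, with high probability there are a function $S:\{\pm1\}^V\to\{\pm1\}$ and at least $N/\ln^2N$ injective charts with disjoint images that have the following property. For each chart, the law of $S(\sigma)X$ under $P_J$ is within $\varepsilon$ of $\mu_r^+$ in total variation.*

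All these regions thus carry the full ferromagnetic order and follow one common sign $S$, however close $\beta$ is to $\beta_c$. They cannot be recognized from their own couplings, since all sign patterns on a tree are equivalent under spin flips.

## Discussion

The advantage of spin glasses observed in [1] is not an information-theoretic property of large low-temperature systems. Exact recovery is governed by the hardest region of the graph, and a large spin glass contains ferromagnetic regions. On the lattice these are unfrustrated boxes, familiar from the theory of slow relaxation [13]. On a random regular graph they are created by the spin glass order itself, which explains the jump. The lower bounds apply to Interaction Screening, to pseudo-likelihood and to any future method.

The order of limits matters. We send $N$ to infinity first, and the proof of Theorem 4 gives no rate. The relevant regions may be extremely rare, so our results do not contradict measurements at $N=16$, and they do not address the recovery of most edges. We leave open the exact coefficient of $\ln N$ and the behaviour at $\beta=\beta_c$.

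## Materials and Methods

### Competing models

Each ensemble is the uniform distribution on a finite set $\Omega$ of models. We call $J'\in\Omega$ a *competitor* of $J$ in the following cases:

- random regular ensemble: $J'$ arises from $J$ by deleting two edges and inserting two new edges with arbitrary signs;
- lattice ensemble: $J'$ arises from $J$ by exchanging two vertex labels.

Given $J'$ and a graph $G$, at most four models with graph $G$ have $J'$ as a competitor. In the first case only two signs are undetermined. In the second case there is at most one such model for large $L$, because a nontrivial automorphism of the torus moves more than four vertices.

**Lemma 5.** *Let $W=\sum_{J'}\prod_{m}P_{J'}(\sigma^{(m)})/P_J(\sigma^{(m)})$, where the sum runs over the competitors of the true model $J$. If $W\to\infty$ in probability, the success probability of every estimator tends to zero.*

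*Proof.* It suffices to consider a deterministic estimator $\widehat G$. Writing $x$ for the data,

$$\mathbb E\big[W\mathbf 1_{\widehat G=G}\big]=\frac1{|\Omega|}\sum_{J'}\sum_xP_{J'}^{\otimes M}(x)\,\#\{J:\ J'\text{ is a competitor of }J,\ G(J)=\widehat G(x)\}\le4 .$$

Hence the success probability is at most $\mathbb P(W<w)+4/w$ for every $w>0$. ∎

### An entropy bound

Let $U$ be the uniform measure on $\{\pm1\}^V$. Then

$$D_{\rm KL}(P_J\|U)\le D_{\rm KL}(P_J\|U)+D_{\rm KL}(U\|P_J)=\beta\sum_{ij\in E}s_{ij}\langle\sigma_i\sigma_j\rangle .$$

Let $y$ be the correlation of $\sigma_i$ and $\sigma_j$ when the edge $ij$ is removed. The average of $s_{ij}\langle\sigma_i\sigma_j\rangle$ over $s_{ij}$ equals $\theta(1-y^2)/(1-\theta^2y^2)\le\theta$. The mutual information between $G$ and the data is therefore at most $MdN\beta\theta/2$.

The entropy of $G$ is asymptotic to $\frac d2N\ln N$ in the random regular ensemble and to $N\ln N$ on the lattice. Fano's inequality gives

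$$M_-\ge\frac{0.95}{\beta\theta}\ \ \text{(random regular)},\qquad M_-\ge\frac{0.475}{\beta\theta}\ \ \text{(lattice)}.\tag{1}$$

For $\beta<\beta_c$ we have $\theta<1/\sqrt2$, so $\beta\le1.25\,\theta$. This proves the lower bound in Theorem 1(a).

### Facts about random regular graphs

We use two known facts for fixed $d\geq 3$.

**(R1)** The expected number of cycles of length $k$ is $O((d-1)^k/k)$, uniformly in $k$ and $N$. For fixed $\ell$, with high probability no connected subgraph on at most $\ell$ vertices contains two cycles. Both statements are first-moment calculations in the configuration model [14].

**(R2)** With high probability, the signed adjacency matrix $A=J/\beta$ satisfies $\|A\|\le2\sqrt{d-1}+o(1)$. This is the random-signing theorem of Mohanty, O'Donnell and Paredes [15], applied to a random regular graph.

---

## Supplementary Text

Section S1 proves Proposition 3, and Section S2 proves Theorem 4. Section S3 deduces the lower bound in Theorem 1(b). Section S4 proves the upper bound in Theorem 1(a), and Section S5 proves the lower bound in Theorem 2.

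### S1. Analysis of the worst-case upper bound

For each vertex $i$, maximize the conditional likelihood of $\sigma_i$ given the other spins, over all rows with exactly $d$ nonzero entries, each equal to $\pm\beta$.

Fix a wrong row $J_i'$. Let $T$ be the set of true neighbours $k$ with $J'_{ik}\ne J_{ik}$, and put $n=|T|\ge1$. At most $(2dN)^n$ rows have a given value of $n$. For a configuration $y$ of the other spins, let $h(y)$ and $h'(y)$ be the true and the candidate fields at $i$. Put $\mathcal D=\{y:h(y)\ne h'(y)\}$, and write $y^k$ for $y$ with spin $k$ flipped. If $y\notin\mathcal D$, then $y^k\in\mathcal D$ for all $k\in T$.

On $\mathcal D$ we have $|h-h'|\ge2\beta$ by parity. Let $p\le\frac12$ be the conditional probability of the less likely value of $\sigma_i$, and let $p'$ be its probability under the candidate. The odds differ by a factor of at least $e^{4\beta}$, so $|p'/p-1|\ge\tanh2\beta\ge\theta$. Hence $\frac12(\sqrt p-\sqrt{p'})^2\ge\theta^2p/12$. By Markov's inequality for the square root of the likelihood ratio, the candidate ties or beats the true row with probability at most

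$$\exp(-M\theta^2\Delta/12),\qquad\text{where }\ \Delta=\sum_{y\in\mathcal D}\min_{\sigma_i}P_J(\sigma_i,y).$$

We show that $\Delta\ge n\,e^{-4\beta(d-1)}/64$. The total failure probability is then at most $N\sum_{n\ge1}(2dN^{1-1600/768})^n\to0$.

**Small degrees:** Flipping one end of an edge changes the weight of a configuration by a factor of at most $e^{2\beta d}$. Flipping both ends changes it by a factor of at most $e^{4\beta(d-1)}$. Given all other spins, each of the four states of an edge therefore has probability at least

$$c_0=\tfrac14e^{-4\beta(d-1)}.\tag{S1}$$

Applied to an edge $ik$ with $k\in T$, this gives $\Delta\ge c_0$, which suffices for $d\le16$.

**Large degrees:** If $d\ge17$ and $\beta\ge\beta_c>(d-1)^{-1/2}$, then $d^2\le e^{2\beta(d-3)}$. Let $Q$ be the Ising measure on $G-i$. We have

$$\Delta\ge\tfrac12e^{-\beta d}\sum_{y\in\mathcal D}Q(y)e^{-|h(y)|}.$$

If $Q(\mathcal D)\ge1/(4d)$, this gives $\Delta\ge e^{-2\beta d}/(8d)\ge dc_0/2$, which is enough.

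Otherwise, call $y$ *stable* if $y\notin\mathcal D$ and $Q(y^k)\le Q(y)$ for all $k\in T$. The stable configurations have mass at least $1-(n+1)Q(\mathcal D)\ge\frac12$. For each of them, at least $n-1$ of the flips $y^k$, $k\in T$, lie in $\mathcal D'=\mathcal D\cap\{|h|\le\beta(d-2)\}$.

Fix $z\in\mathcal D'$. If only one $z^k$ with $k\in T$ is stable, its mass is at most $e^{2\beta(d-1)}Q(z)$. If $z^k$ and $z^l$ are both stable, then

$$Q(z^k)Q(z^l)\le e^{4\beta}Q(z)Q(z^{kl})\le e^{4\beta}Q(z)Q(z^l).$$

In that case the stable flips of $z$ have total mass at most $de^{4\beta}Q(z)\le e^{2\beta(d-1)}Q(z)$. Double counting gives $Q(\mathcal D')\ge\frac{n-1}2e^{-2\beta(d-1)}$, so $\Delta\ge(n-1)c_0$. Together with $\Delta\ge c_0$, this gives $\Delta\ge nc_0/2$. ∎

### S2. Existence of ferromagnetic regions

The first steps give a self-contained version of the decomposition of a diluted spin glass into states described by cavity fields. They follow ideas of Panchenko [16], Austin [17], and Coja-Oghlan and Perkins [18]. We then show that the fields that occur can be recombined freely, and that recombination amplifies them to $\pm h_*$.

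It suffices to treat large $r$, since smaller radii follow by restriction. As $\theta\sqrt{d-1}>1$, we may assume that

$$2r(d-1)^{-r/2}<\theta^r/3.\tag{S2}$$

**A limiting measure:** Given $J$, draw an infinite sequence of independent uniform charts. Write $X_n=(X_{n,a})_{a\in\mathbb T_r}$ for the block of variables of the $n$-th chart. Let $\nu_N$ be the law of $(X_1,X_2,\dots)$ under $P_J$. It is a random element of a compact space of probability measures. Let $\nu$ be any subsequential limit in distribution.

With high probability, any fixed number of the charts are injective and have disjoint images. This gives four properties.

**(P1)** The law of $\nu$ is invariant under finite permutations of the blocks.

**(P2)** Given the other blocks, each value of $X_n$ has probability at least a positive constant. Given also its leaves, the interior of $X_n$ follows the ferromagnetic Gibbs rule on $\mathbb T_r$. These are closed conditions on finite marginals, so they pass to the limit.

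**(P3)** The law of the $\nu$-marginal of $((X_{1,a},X_{1,b}),X_2,X_3,\dots)$ is the same for all directed edges $(a,b)$ of $\mathbb T_r$. Indeed, $(f(a),f(b))$ is a uniform directed edge of $G$, and $\tau_a$ is an independent uniform sign.

**(P4)** Let $n\ne n'$, and let $a,b$ be leaves with parents $\bar a,\bar b$. A *switch* multiplies $\nu$ by
$$\exp\big[-\beta(X_{n,a}-X_{n',b})(X_{n,\bar a}-X_{n',\bar b})\big],$$
normalizes it, and then exchanges the coordinates $X_{n,a}$ and $X_{n',b}$. A switch preserves the law of $\nu$.

To prove (P4), detach the two leaf vertices from their parents in $G$ and attach each to the other parent. Give each new edge the product of the signs $\tau$ at its ends, and exchange the two leaves between the charts. For fixed $K\geq n,n'$, this is an involution on the tuples that consist of a model and $K$ injective charts with disjoint images. Every model has the same number of charts, so these tuples are equally likely. The involution acts on the first $K$ blocks of $\nu_N$ as the switch, which is a continuous map.

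**Conditional independence:** Let $\mathcal T$ be the tail $\sigma$-field of the blocks, and put $p_n=\nu(X_n=\cdot\mid\mathcal T)$. For an index set $I\not\ni1$, define

$$e(I)=\mathbb E\,\big\|\nu(X_1=\cdot\mid X_I)\big\|_{L^2(\nu)}^2 .$$

By (P1) and martingale convergence, $e(I)$ depends only on the cardinality of $I$. By backward martingale convergence,

$$e(\{2,3,\dots\})=\lim_{n\to\infty}e(\{n,n+1,\dots\})=\mathbb E\|p_1\|^2 .$$

Thus, almost surely, the law of a block given all other blocks equals its law given $\mathcal T$. The blocks are therefore independent given $\mathcal T$.

**Recurrence:** We claim that, almost surely, $p_1$ is a limit point of the sequence $(p_n)$ in $L^2(\nu)$.

For $n>K$, put $p_n^K=\nu(X_n=\cdot\mid X_1,\dots,X_K)$. The number $\eta_K=\mathbb E\|p_n-p_n^K\|^2$ does not depend on $n$ and tends to zero as $K\to\infty$. Fix $\delta>0$. Colour each $n>K$ by the table of values of $p_n^K$, rounded to precision $\delta$, and by whether $\|p_n-p_n^K\|\le\delta$.

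The colours form an exchangeable sequence with finitely many values, so every colour that appears does so infinitely often. With probability at least $1-\eta_K/\delta^2$, infinitely many $p_n$ therefore lie within $O(\delta)$ of $p_{K+1}$, where the implied constant does not depend on $K$. By (P1) the same holds for $p_1$. Letting $K\to\infty$ and then $\delta\to0$ proves the claim.

**Cavity fields:** By (P2), $\ln p_n(x)=\beta\sum_{ab}x_ax_b+\Phi_n(x)$, where $\Phi_n$ depends only on the leaves. Apply a switch. The interaction along tree edges keeps its form, while $\Phi_n$ and $\Phi_{n'}$ exchange one argument. By (P4), the two blocks are still independent given $\mathcal T$. Hence the multilinear expansion of $\Phi_n$ has no monomial that contains both the switched leaf and another leaf. This holds for every leaf, so

$$p_n(x)\propto\exp\Big(\beta\sum_{ab}x_ax_b+\sum_{a\text{ leaf}}h_{n,a}x_a\Big),\tag{S3}$$

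with uniformly bounded $\mathcal T$-measurable fields $\mathbf h_n=(h_{n,a})_a$. By recurrence, $\mathbf h_1$ is a limit point of $(\mathbf h_n)$ in $\nu$-measure.

A switch exchanges $h_{n,a}$ with $h_{n',b}$ and leaves all other fields unchanged. It changes the restriction of $\nu$ to $\mathcal T$ by a density that is bounded above and below. Finitely many switches therefore do not change the limit points of $(\mathbf h_n)$.

**Recombination:** Fix a leaf $a_0$, and let $\mathcal H$ be the set of limit points of $(h_{n,a_0})_n$ in $\nu$-measure. This set is closed.

For a directed edge $(a,b)$, the law of $(X_{n,a},X_{n,b})$ given $\mathcal T$ is proportional to $e^{\beta xy+gx+g'y}$. Call $g$ the cavity field of that edge. For the edge from a leaf $a$ to its parent, $g=h_{n,a}$. For the edge that leads towards the root from the parent of the leaves $a_1,\dots,a_{d-1}$, we have $g=\sum_i\phi(h_{n,a_i})$.

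Recurrence gives $h_{1,a_0}\in\mathcal H$. This statement involves only the marginal in (P3). By (P3) and (P1), almost surely every cavity field of every block lies in $\mathcal H$.

Now choose distinct indices $n_a\ge2$, one for each leaf $a$, and switch leaf $a$ of block $1$ with leaf $a_0$ of block $n_a$. The resulting measure has the law of $\nu$, and its first block has the fields $(h_{n_a,a_0})_a$. Recurrence and the preceding paragraph apply to it, simultaneously for the countably many choices of indices. Passing to limits, we obtain almost surely:

- **(H1)** If $g_1,\dots,g_{d-1}\in\mathcal H$, then $\sum_i\phi(g_i)\in\mathcal H$.
- **(H2)** Every vector of leaf fields with entries in $\mathcal H$ is a limit point of $(\mathbf h_n)$.

**The fields do not all vanish:** This is the step that needs the full condition $\beta>\beta_c$. The use of non-backtracking walks to rule out local statistics comes from [19].

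The matrix of signed counts of non-backtracking walks of length $r$ is $F_r(A)$, where

$$F_r\big(2\sqrt{d-1}\cos\omega\big)=(d-1)^{r/2}\,\frac{\sin(r+1)\omega-(d-1)^{-1}\sin(r-1)\omega}{\sin\omega}.$$

By (R2), $\|F_r(A)\|\le2r(d-1)^{r/2}+o(1)$ with high probability. On this event, (S2) shows that for *every* $\sigma$ the mean of $X_oX_{a_0}$ over a uniform chart satisfies

$$\frac{\sigma^\top F_r(A)\sigma}{Nd(d-1)^{r-1}}\le\frac{\theta^r}3 .$$

Apply Hoeffding's inequality to the independent charts and pass to the limit:

$$\mathbb E\,\nu\Big(\frac1K\sum_{n\le K}X_{n,o}X_{n,a_0}>\frac{2\theta^r}3\Big)\le e^{-K\theta^{2r}/18}.$$

On the tail event that all $h_{n,a}$ vanish, the summands are conditionally independent with mean $\theta^r$, by (S3). Letting $K\to\infty$ shows that, almost surely, this event has $\nu$-measure zero.

**Amplification:** The iterates of $x\mapsto(d-1)\phi(x)$ converge to $h_*\operatorname{sgn}x$, with $\operatorname{sgn}0=0$. By (H1) and closedness, $g\in\mathcal H$ implies $h_*\operatorname{sgn}g\in\mathcal H$.

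Put $\Psi(g,g')=(d-2)\phi(g)+\phi(g')$. Suppose that $g,g'\in\mathcal H$ take values in $\{0,\pm h_*\}$. Then $\Psi(g,\Psi(g,g'))$ belongs to $\mathcal H$. It has the sign of $g$ where $g\neq0$, and the sign of $g'$ elsewhere.

Enumerate all the fields $h_{n,a}$. Let $S_k$ be the sign of the first nonzero field among the first $k$, or zero if there is none. By induction, $h_*S_k\in\mathcal H$. By the previous step, $S_k$ converges $\nu$-almost everywhere to some $S_\infty\in\{\pm1\}$. Hence $h_*S_\infty\in\mathcal H$. By (H2) and (S3), the law of $S_\infty X_n$ tends to $\mu_r^+$ along a subsequence.

**Return to finite graphs:** Approximate $S_\infty$ by a function of finitely many blocks. Almost surely there are $K$, a $\pm1$-valued function $F$ and an index $n>K$ such that

$$\big\|\operatorname{Law}_\nu\big(F(X_1,\dots,X_K)\,X_n\big)-\mu_r^+\big\|_{\rm TV}<\varepsilon .\tag{S4}$$

For each of the countably many triples $(K,F,n)$, this is an open condition on $\nu$.

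Call $J$ *poor* if, for every function $S$, at most a fraction $1/\ln N$ of the charts have the property in Theorem 4. Suppose that $J$ is poor with probability at least $\eta>0$ along a subsequence, and take $\nu$ to be a limit along it. Choose finitely many triples such that, with probability above $1-\eta/2$, at least one satisfies (S4). By the portmanteau theorem, the same is true for $\nu_N$ when $N$ is large.

For a poor $J$, however, each triple satisfies (S4) with probability at most $1/\ln N$, because chart $n$ is independent of the first $K$ charts. This is a contradiction.

So with high probability some $S$ works for charts with at least $N/\ln N$ distinct roots. By (R1), the expected number of roots of non-injective charts is bounded. A greedy selection leaves at least $N/\ln^2N$ injective charts with disjoint images. ∎

### S3. Lower bound in the spin glass phase

**Choice of competitors:** Let $oo'$ be an edge at the root. Its law in the plus and minus states is $q_\pm(x,y)\propto e^{\beta xy\pm h_*(x+y)}$. The plus state has a trivial tail $\sigma$-field [20]. By backward martingale convergence, the conditional law of this edge given the leaves of $\mathbb T_r$ therefore tends to $q_+$. Given $\varepsilon>0$, choose $r$ so that it is pointwise within a factor $1\pm\varepsilon$ of $q_+$, with $\mu_r^+$-probability at least $1-\varepsilon$.

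Apply Theorem 4 and group the charts into $N^{1-o(1)}$ disjoint pairs. Given all spins outside the interiors of the charts, the root edges are independent. Call a configuration *regular* for a pair if both conditional laws are within a factor $1\pm\varepsilon$ of $q_+$, or both are within that factor of $q_-$. This depends only on the leaves. Since all charts follow the same sign $S$, a configuration is regular with probability at least $1-4\varepsilon$.

For the $k$-th pair, let $(x,y)$ and $(x',y')$ be the variables on the two root edges. Replace these edges by edges joining $x$ to $y'$ and $x'$ to $y$, both ferromagnetic in these variables. This gives a competitor $J_k$ with

$$\frac{P_{J_k}}{P_J}=\frac{e^{-4\beta\xi_k}}{z_k},\qquad \xi_k=\tfrac14(x-x')(y-y'),\qquad z_k=\langle e^{-4\beta\xi_k}\rangle .$$

Under both $q_+\otimes q_+$ and $q_-\otimes q_-$, the variable $\xi_k\in\{0,\pm1\}$ takes the values $\pm1$ with probabilities

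$$\pi_+=\frac1{2(\cosh2h_*+e^{-2\beta})^2},\qquad\pi_-=e^{-4\beta}\pi_+ .$$

Under these laws $e^{-4\beta\xi_k}$ has mean one. Hence $z_k\le(1+\varepsilon)^2+4\varepsilon e^{4\beta}=1+O(\varepsilon)$. In this section, implied constants depend only on $d$ and $\beta$.

**Estimation of $W$:** Let $E_k$ be the event $\sum_m\xi_k(\sigma^{(m)})\le0$. For independent draws from $q_+\otimes q_+$, Cramér's theorem gives it probability $e^{-M(I+o(1))}$, where

$$I=-\ln\big[1-\pi_+(1-e^{-2\beta})^2\big].$$

The same type of exponent governs transpositions in database alignment [21].

Take $M=\lfloor(1-\eta)\ln N/I\rfloor$ with $\eta\in(0,1)$ fixed. In every sample, condition on the spins outside the interiors. With high probability, at least half of the pairs have at most $8\varepsilon M$ irregular samples. For such a pair, (S1) shows that $E_k$ has conditional probability at least

$$(1-\varepsilon)^{2M}c_0^{16\varepsilon M}e^{-M(I+o(1))}=N^{-1+\eta-O(\varepsilon)-o(1)} .$$

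The events $E_k$ are conditionally independent. For small $\varepsilon$, at least $N^{\eta-O(\varepsilon)-o(1)}$ of them occur with high probability. Each contributes at least $z_k^{-M}\geq N^{-O(\varepsilon)}$ to $W$. So $W\to\infty$ once $\varepsilon$ is small enough. By Lemma 5, every estimator with at most $M$ samples fails with high probability.

**Estimation of $I$:** Put $z=e^{-2\beta}$, so that $1-z=2\theta/(1+\theta)$. The inequality $-\ln(1-x)\le x/(1-x)$ gives

$$\frac1I\ge\frac{2\cosh^22h_*-1}{(1-z)^2}\ge\frac{(1+\theta)^2}{8\theta^2}\,e^{4h_*}.$$

Let $k=d-1$, and define $h_0>0$ by $e^{-2h_0}=\frac53z^k$. Since $e^{-2\phi(h)}\le z+e^{-2h}$, we have $k\phi(h_0)\ge h_0$ provided that

$$\big(1+\tfrac53z^{k-1}\big)^k\le\tfrac53 .$$

For $k=2$ this follows from $z\le3-2\sqrt2$. For $k\ge3$ it follows from $kz^{k-1}\le ke^{-2(k-1)/\sqrt k}<0.3$ and $e^{1/2}<\frac53$. Therefore $h_*\ge h_0$, and

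$$\frac1I\ge\frac9{200}\,\frac{(1+\theta)^2}{\theta^2}\,e^{4\beta(d-1)} .$$

As $9/200>1/23$, this completes the proof of Theorem 1(b). ∎

### S4. Upper bound in the paramagnetic phase

Let $C_{ij}=\langle\sigma_i\sigma_j\rangle$ and $\delta_{ij}=|C_{ij}|-\theta^{\operatorname{dist}(i,j)}$. To exclude rare ordered regions, we need to control all pairs of spins at once.

**Lemma 6.** *Let $\beta<\beta_c$ and $\varepsilon>0$. There is a constant $K$ such that, for large $N$ and with probability at least $1-\varepsilon$, some set $V_0$ of at most $K$ vertices has these properties:*

*(i) if $i\notin V_0$, then $|\delta_{ij}|\le\varepsilon$ for all $j$;*

*(ii) if $i\in V_0$, then either $\delta_{ij}\ge-\varepsilon$ for all $j$, or $\delta_{ij}\le\varepsilon$ for all $j$.*

The proof combines the cycle expansion of Aizenman, Lebowitz and Ruelle [22] with an approximate inverse of $C$. The latter idea was used for the Sherrington–Kirkpatrick model in [23].

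**Cycle expansion:** Put $t=\theta^2$ and $\lambda=(d-1)t<1$. For an edge set $F$, let $w(F)=\prod_{e\in F}\theta s_e$, and let $\partial F$ be the set of its vertices of odd degree. Define $Y_U=\sum_{F:\,\partial F=U}w(F)$. Then $C_{ij}=Y_{\{i,j\}}/Y_\emptyset$ for $i\neq j$.

Under the average $\mathbb E_s$ over the signs, the terms $w(F)$ are orthogonal and have second moments $t^{|F|}$. Every $F$ is an edge-disjoint union of cycles and of paths that pair up $\partial F$. The paths of length at least $k$ from a given vertex have total $t$-weight $O(\lambda^k)$. With $\Gamma$ ranging over cycles, put

$$\Xi_\ell=\sum_{|\Gamma|>\ell}|\Gamma|\,t^{|\Gamma|},\qquad\Pi=\prod_\Gamma(1+t^{|\Gamma|})\le e^{\Xi_0}.$$

By (R1), $\mathbb E\,\Xi_\ell=O(\lambda^\ell)$. In particular, $\Pi$ is bounded in probability.

Let $\ell_N\to\infty$ so slowly that, with high probability, the $\ell_N$-neighbourhoods of the cycles of length at most $\ell_N$ are disjoint and contain one cycle each. Let $G_0$ be their union, and use a superscript $0$ for quantities computed in $G_0$. Then

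$$Y^0_\emptyset=\prod_{|\Gamma|\le\ell_N}(1+w(\Gamma)),\qquad\mathbb E_s\frac1{Y^0_\emptyset}\le e^{\Xi_0},\qquad\mathbb E_s(Y_\emptyset-Y^0_\emptyset)^2\le\Pi\,\Xi_{\ell_N}.$$

Hence $1/Y_\emptyset$ is bounded in probability.

**Vertices near short cycles:** For a constant $\rho$ chosen below, let $V_0$ be the set of vertices within distance $\rho$ of a cycle of length at most $2\rho+1$. Its size is bounded in probability. For $i\in V_0$, a term of $Y_{\{i,j\}}$ that is not contained in $G_0$ has a long path or a long cycle. Therefore

$$\sum_{j\neq i}\mathbb E_s\big(Y_{\{i,j\}}-Y^0_{\{i,j\}}\big)^2=O\big(\Pi(\lambda^{\ell_N-\rho}+\Xi_{\ell_N})\big),$$

and $\max_{i\in V_0,\,j}|C_{ij}-C^0_{ij}|\to0$ in probability.

Suppose that the component of $i$ in $G_0$ has a cycle of length $n$ and sign product $\chi$. If a single path, of length $k$, joins $i$ to $j$ in $G_0$, then $|C^0_{ij}|=\theta^k$. If there are two paths, of lengths $k\le k'$, then $k'-k<n$ and

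$$|C^0_{ij}|=\theta^k\,\frac{1+\chi\theta^{k'-k}}{1+\chi\theta^n}.$$

This is at least $\theta^k$ when $\chi=1$ and at most $\theta^k$ when $\chi=-1$. Distances from $i$ in $G$ and in $G_0$ agree unless both are at least $\ell_N-\rho$. This proves (ii).

**All other vertices:** Put $B=(1+\lambda)\,\mathrm{Id}-\theta A$ and $D=BC-(1-t)\,\mathrm{Id}$. Fix $i$. Let $e_k$ be the elementary symmetric polynomials in the variables $s_{iu}\sigma_u$, where $u$ ranges over the neighbours of $i$. Averaging over $\sigma_i$ expresses $Y_\emptyset D_{ij}$ as an unnormalized expectation on $G-i$ of

$$\sigma_j\big[(1+\lambda)(\theta e_1+\theta^3e_3+\cdots)-\theta e_1(1+\theta^2e_2+\cdots)\big]\qquad(j\ne i),$$

$$dt\,(1+\theta^2e_2+\cdots)-\theta e_1(\theta e_1+\theta^3e_3+\cdots)\qquad(j=i).$$

We have $e_1e_2=3e_3+(d-1)e_1$ and $e_1^2=2e_2+d$. The bracket in the first line therefore contains only monomials of odd degree at least three. The second line contains only monomials of even degree at least two.

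Consequently, every edge set that contributes contains a path in $G-i$ between two neighbours of $i$. Such a path closes a cycle through $i$. Summing over $j$ and over the remaining paths and cycles gives

$$\sum_j\mathbb E_s(Y_\emptyset D_{ij})^2=O\Big(\Pi\sum_{\Gamma\ni i}t^{|\Gamma|}\Big).$$

Write $D=D'+D''$, where $D'$ consists of the rows of the vertices that lie on cycles of length at most $\ell$. The squared Frobenius norms of $Y_\emptyset D'$ and $Y_\emptyset D''$ have $\mathbb E_s$-means $O(\Pi\Xi_0)$ and $O(\Pi\Xi_\ell)$. Thus $\|D'\|_F$ is bounded in probability, and $\|D''\|_F$ is small in probability when $\ell$ is large. Moreover,

$$C=(1-t)B^{-1}+B^{-1}D'+B^{-1}D'' .$$

By (R2), the eigenvalues of $B$ are at least $(1-\sqrt\lambda)^2-o(1)$. Hence there are polynomials $g_\rho$ of degree at most $\rho$ with $\|B^{-1}-g_\rho(A)\|\le\eta_\rho$, where $\eta_\rho\to0$ as $\rho\to\infty$. The same polynomials work on the infinite signed tree, where $(1-t)(B^{-1})_{ij}=\pm\theta^{\operatorname{dist}(i,j)}$.

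Take $\rho\ge\ell$ and $i\notin V_0$. Row $i$ of $g_\rho(A)$ is the same as on the tree, and row $i$ of $g_\rho(A)D'$ vanishes. Therefore

$$|\delta_{ij}|\le2\eta_\rho+\theta^\rho+\eta_\rho\|D'\|_F+\|B^{-1}\|\,\|D''\|_F .$$

Choosing first $\ell$ and then $\rho$ large proves (i). ∎

**The estimator:** Take $M=\lceil94\,\theta^{-2}\ln N\rceil$ samples. Form a graph $G_1$ by joining two vertices when their empirical correlation exceeds $(\theta+\theta^2)/2$ in absolute value.

Apply Lemma 6 with a small $\varepsilon$, and consider the pairs that are not contained in $V_0$. There are $O(N)$ such pairs with $\theta^{\operatorname{dist}(i,j)}>\varepsilon$. By Hoeffding's inequality, each is misclassified with probability at most $2N^{-94(1-\theta)^2/8+O(\varepsilon)}$. This is $o(1/N)$, because $\theta<1/\sqrt2$. Each remaining pair is misclassified with probability at most $2N^{-94/8+O(\varepsilon)}=o(N^{-2})$.

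So all errors lie inside $V_0$. By (ii), with high probability no vertex has both a missing edge and a false edge. The endpoints of errors are thus exactly the vertices whose degree in $G_1$ differs from $d$. Call this set $V_1$. It has at most $K$ elements.

The true neighbours of a vertex $i\in V_1$ lie in $V_1$ or are adjacent to $i$ in $G_1$. This leaves a bounded number of candidate rows. Select among them by conditional likelihood, using $\lceil\sqrt{\ln N}\rceil$ fresh samples. The bound $\Delta\ge c_0$ from Section S1, which holds for all $d$ and $\beta$, shows that this succeeds with high probability. Since $\varepsilon$ was arbitrary, Theorem 1(a) follows. ∎

### S5. Lower bound on the square lattice

For $\beta\le2$ the bound follows from (1). Assume that $\beta>2$. In this section all implied constants are absolute.

We show that a large ferromagnetic box is rarely split by a domain wall, even though the surrounding spins respond to it. Flipping spins and disorder together in a Peierls argument is an idea of Ding and Zhuang [24]. The case of a fixed random boundary condition is treated in [25].

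**Good boxes:** Fix $R\ge16$ and pack the torus with disjoint translates of $\Lambda=\{-R,\dots,R\}^2$. With high probability, a positive fraction of them, depending on $R$, have only ferromagnetic internal bonds.

Consider such a box. For a set $U\subset\Lambda$, let $s^U$ be the signs obtained by reversing the bonds from $U$ to the outside of $\Lambda$. Call the box *good* if $Z(s^U)\le e^{\beta R}Z(s)$ for every arc $U$ of its boundary cycle.

At most $12R$ bonds leave the box, and reversing one changes $\ln Z$ by at most $2\beta$. Given all other signs, $\ln Z(s^U)$ and $\ln Z(s)$ have the same law. By McDiarmid's inequality, each deviates from the common mean by more than $\beta R/2$ with probability at most $2e^{-R/96}$. The box therefore fails to be good with probability at most $\varepsilon_R=O(R^2e^{-R/96})$. By Markov's inequality, with probability at least $1-2\varepsilon_R-o(1)$ there are at least $c_RN$ good boxes, for some $c_R>0$.

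**Peierls estimate:** Fix a good box. The unsatisfied bonds inside $\Lambda$ form a cut of $\Lambda$, which is a disjoint union of minimal cuts. We call these *contours*. A contour is either a closed dual loop, or an open dual path that divides the boundary cycle into two arcs. At most $(n+1)3^n$ contours of length $n$ contain a given bond.

By flipping interiors, edge-disjoint closed contours of total length $n$ are all unsatisfied with probability at most $e^{-2\beta n}$. For an open contour of length $n$, flip the spins on one side $U$ and replace $s$ by $s^U$. This bounds its probability by $e^{-2\beta n}Z(s^U)/Z(s)$.

An open contour that contains a bond of the window $\{-2,\dots,2\}^2$ has $n\ge R$, so its probability is at most $e^{-\beta n}$. These contours together have probability $O(e^{-16\beta})$.

Suppose that no such open contour is present. Closed contours have even length, and those of length 4 and 6 enclose one and two sites, respectively. If both spin values occur at least twice in the window, the contours that meet it therefore have total length at least 6. If both values occur at least three times, the total length is at least 8. Each case requires either one contour of at least that length, or two contours. Summing gives

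$$P_J(\text{both values at least twice})=O(e^{-12\beta}),\qquad P_J(\text{both values at least three times})=O(e^{-16\beta}).\tag{S5}$$

**Estimation of $W$:** In each good box, exchange the labels of $u=(-1,0)$ and $v=(1,0)$. Let $h_u$ and $h_v$ be the local fields at these sites. The likelihood ratio of this competitor for one sample is $\exp[-(\sigma_u-\sigma_v)(h_u-h_v)]$.

Let $\pi$ be the probability that this ratio differs from one, given all spins except $\sigma_u$ and $\sigma_v$. The ratio can differ from one only on the first event in (S5), so $\langle\pi\rangle=O(e^{-12\beta})$. If $h_uh_v\ge0$, then $\pi\le\frac12$. If $h_uh_v<0$, the second event in (S5) occurs, and $1-\pi\ge\frac12e^{-8\beta}$. Hence, for an absolute constant $c_1$,

$$\langle-\ln(1-\pi)\rangle\le2\langle\pi\rangle+(8\beta+1)\,O(e^{-16\beta})\le c_1e^{-12\beta}.$$

Take $M=\lfloor e^{12\beta}\ln N/(4c_1)\rfloor$. In every sample, condition on all spins except those at the sites $u,v$ of the good boxes. For each good box, consider the event that its ratio equals one in all $M$ samples. These events are conditionally independent. By the law of large numbers and Markov's inequality, with high probability at least half of them have conditional probability at least $N^{-1/2}$.

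Thus $W\ge c_R\sqrt N/4$ with probability at least $1-2\varepsilon_R-o(1)$. Since $R$ is arbitrary and $M$ does not depend on it, $W\to\infty$ in probability. Lemma 5 completes the proof of Theorem 2. ∎
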